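\documentclass[10pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\DO}{\mathsf{do}}
\newcommand{\Anmc}{\mathcal A^{\mathsf{nmc}}}
\newcommand{\Amc}{\mathcal A^{\mathsf{mc}}}
\newcommand{\Xv}{\mathbf X}
\newcommand{\pv}{\mathbf p}
\newcommand{\qv}{\mathbf q}
\newcommand{\vv}{\mathbf v}
\newcommand{\Ebb}{\mathbb E}
\newcommand{\Lcal}{\mathcal L}
\newcommand{\Scal}{\mathcal S}
\newcommand{\mbar}{\overline m}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of the Regret Bounds for\\ Hierarchical Causal Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a hierarchical causal bandit, an agent searches for the best intervention on a set of arms that depend on one another through a common context. Song, Rini and Xu bounded its simple regret from above and below in terms of the number of highly biased arms in each context. We give short, self-contained proofs of their theorems. For the upper bound, the agent observes for a while and then repeatedly plays the action with the fewest samples. A counting argument then replaces all estimation of the arm probabilities and of the number of biased arms. For the lower bound, we average over disjoint target sets. All constants improve, and the upper bound no longer requires a long horizon.
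\end{abstract}

\section{Introduction}

A causal bandit agent experiments on a network of random variables. In each round it may fix one variable, after which it sees all the others and a reward. When its budget of $T$ rounds is spent, it recommends an intervention. The expected shortfall of this recommendation from the best one is the simple regret.

For independent arms, Lattimore, Lattimore and Reid \cite{LLR} showed that the simple regret is of order $\sqrt{m/T}$ up to a logarithmic factor, where $m$ counts the arms that seldom take one of their two values. Song, Rini and Xu \cite{SRX} introduced the hierarchical causal bandit (HCB), whose arms are independent only given a context, and proved upper and lower bounds involving one such number for each context. The algorithms of both papers estimate $m$ in order to decide where to intervene, and much of their analysis goes into justifying that decision. Our goal is to prove the theorems of \cite{SRX} without this step.

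\paragraph{Summary of Main Contributions}
The upper bound of \cite{SRX} is reached through a chain of estimates. The arm probabilities are estimated by ratios, the plug-in value $\hat m$ is shown to lie in $[2m/3,2m]$, and arms that pass an empirical threshold are shown to pass a true one. The accepted and the re-estimated rewards are then analyzed separately. We instead keep one list of rewards for each context and action, and keep playing the action with the shortest list. Observation leaves at most $2m$ lists of a context short, and this rule spends nothing on the other lists until the short ones are filled. Thus $m$ occurs only in the analysis. One argument covers any number of contexts, manipulable or not.

The lower bound of \cite{SRX} rewards certain target sets of arm values. It sorts the arms by their probabilities in the second context and bounds the chance of hitting each target under each type of action. We replace this case analysis by the fact that the targets are disjoint, so that their probabilities sum to at most one under every action.

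Sec.~\ref{sec:model} recalls the model, and Sec.~\ref{sec:main} states the results and compares them with \cite{SRX}. Sec.~\ref{sec:prelim} lists the textbook facts that we use. The theorems are derived in Secs.~\ref{sec:upper} and~\ref{sec:lower} from three short lemmas, which are proved in App.~\ref{app:tech}. Sec.~\ref{sec:conclusion} discusses what remains open.

\subsection{Related work}

The parameter $m$ and the plan of observing before intervening are due to \cite{LLR}. From \cite{SRX} we take the model, the context-by-context estimate of the mean reward, and the target sets. No result of either paper is used in our proofs.

Estimating a threshold like $m$ remains a step in later algorithms for budgeted problems \cite{NPS,JEK}, general graphs \cite{MNS}, and contexts revealed before the intervention \cite{MMSB}. The general bound of \cite{MNS} does not give the HCB bound, because its threshold uses joint probabilities of an arm and its parents. With $N$ unbiased arms and two contexts, one of probability $1/N$, that threshold is $N$, whereas $m=2$ in both contexts. Closest in spirit to our upper bound is the work of Xiong and Chen \cite{XC}. Their threshold also appears only in the analysis, but they select actions by confidence intervals and aim at gap-dependent guarantees.

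The devices we use are classical. Playing the least-sampled action is a standard way to force exploration, as in \cite{GK}. Lem.~\ref{lem:stack} is an instance of the reward-stack model \cite[Sec.~4.6]{LS}. Lem.~\ref{lem:targets} adapts the averaging argument of Auer, Cesa-Bianchi, Freund and Schapire \cite{ACFS}. Our contribution is to show that these devices are enough for the HCB bounds.

\medskip\noindent
{\bf Notation:} We write $[N]=\{1,\dots,N\}$ and $x^+=\max\{x,0\}$. Logarithms are natural, and the average of an empty list is $0$.

\section{The Hierarchical Causal Bandit Model}\label{sec:model}

The \emph{context} $S$ takes values in a set $\Scal$ of size $K$, with $\alpha_s=P(S=s)>0$. Given $S=s$, the \emph{arms} $\Xv=(X_1,\dots,X_N)$ are independent Bernoulli variables with means $\pv^{(s)}\in(0,1)^N$. Given $(S,\Xv)$, the \emph{reward} $Y$ is Bernoulli with mean $r(\Xv)$, where $r:\{0,1\}^N\to[0,1]$. The agent knows $K$, $N$ and $T$, but none of the other parameters.

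The action $\DO(Z=z)$ replaces the variable $Z$ by the constant $z$ and leaves the other conditional laws unchanged. The action $\DO(\varnothing)$ changes nothing. According to whether the context is non-manipulable or manipulable, the action set $\mathcal A$ is
\[
\Anmc=\{\DO(\varnothing)\}\cup\{\DO(X_j=x):j\in[N],\,x\in\{0,1\}\}
\quad\text{or}\quad
\Amc=\Anmc\cup\{\DO(S=s):s\in\Scal\}.
\]
In each of $T$ rounds, an algorithm picks an action using the past and its own randomness, and then sees a fresh sample of $(S,\Xv,Y)$ under that action. Finally it outputs $\hat A_T\in\mathcal A$. With $\mu_a$ the mean reward of action $a$, the \emph{simple regret} is
\[
R_T=\max_{a\in\mathcal A}\mu_a-\Ebb\big[\mu_{\hat A_T}\big].
\]
The Bernoulli HCB $(\alpha,\pv,\qv,r)$ of \cite{SRX} is the case $\Scal=\{0,1\}$, with $\alpha=\alpha_1$, $\pv=\pv^{(1)}$ and $\qv=\pv^{(0)}$.

\section{Main Results}\label{sec:main}

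For $\vv\in(0,1)^N$ and $z>0$, define as in \cite{SRX}
\begin{equation}\label{eq:m}
\mathcal I_z(\vv)=\big\{j\in[N]:\min\{v_j,1-v_j\}<1/z\big\},
\qquad
m(\vv)=\min\{z>0:|\mathcal I_z(\vv)|\le z\}.
\end{equation}
The minimum exists and is at least $1$, since $z\mapsto|\mathcal I_z(\vv)|$ is non-increasing, right-continuous, and equal to $N$ for $z<2$. Put
\[
m_s=m(\pv^{(s)}),\qquad
\mbar=\sum_{s\in\Scal}\alpha_sm_s,\qquad
m^*=\max\Big\{1,\ \max_{s\in\Scal}\alpha_s^2m_s\Big\}.
\]

\begin{theorem}[Simple regret upper bound]\label{thm:upper}
Let $B=K+1$ if the context is non-manipulable and $B=2K+1$ if it is manipulable. For all parameters and all $T\ge2$, Alg.~\ref{alg} satisfies
\[
R_T\le 11\sqrt{\frac{KB\,\mbar\log(NT)}{T}}.
\]
\end{theorem}

\begin{theorem}[Simple regret lower bound]\label{thm:lower}
Fix either action set, the law of $(S,\Xv)$, a horizon $T\ge\max_s m_s$, and an algorithm. Then some reward function $r$ gives
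\[
R_T\ge\frac1{91}\sqrt{\frac{m^*}{T}}.
\]
\end{theorem}

These statements contain all three theorems of \cite{SRX}.
\begin{enumerate}
\item For $K=2$ we have $\mbar=\alpha m(\pv)+(1-\alpha)m(\qv)$. Theorem~1 of \cite{SRX} asserts that some algorithm has $R_T\le C\sqrt{\mbar\log(NT)/T}$, with $C=122$ for $\Anmc$ and $C=116$ for $\Amc$, provided that $T>540\max_s(m_s/\alpha_s)\log(NT)$. Thm.~\ref{thm:upper} gives $C=11\sqrt6<27$ and $C=11\sqrt{10}<35$, without this proviso.\footnote{The horizon conditions of \cite{SRX} imply $T\ge2$, except in the degenerate case $N=T=1$. There $\log(NT)=0$, and no bound of this form can hold.}

\item Theorem~2 of \cite{SRX} asserts $R_T\ge\frac1{127}\sqrt{\widetilde m/T}$ for $K=2$, $N\ge4$ and $T\ge\max_sm_s$. Depending on four cases, $\widetilde m$ is $\alpha^2m(\pv)$, $(1-\alpha)^2m(\qv)$, the larger of these two, or a number at most $1/4$. In every case $\widetilde m\le m^*$.

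\item Theorem~3 of \cite{SRX} is the upper bound for general $K$ and large $T$, with $C=27\sqrt{K(2K+1)}$ for $\Anmc$ and $C=7\sqrt{K(7K+1)}$ for $\Amc$. Both values exceed $11\sqrt{KB}$, the second because $49(7K+1)>121(2K+1)$ for $K\ge1$.
\end{enumerate}

\section{Technical Preliminaries}\label{sec:prelim}

\subsection{Concentration Inequalities}

If $\hat\nu$ is the average of $k$ independent Bernoulli variables of mean $\nu$, and $\ell>0$, then Hoeffding's inequality \cite{H} gives
\begin{equation}\label{eq:hoeffding}
P\big(|\hat\nu-\nu|>\sqrt{\ell/k}\big)\le2e^{-2\ell}.
\end{equation}
If $Z$ is binomial, then the Chernoff bound \cite[Thm.~4.5]{MU} gives
\begin{equation}\label{eq:chernoff}
P\big(Z<\Ebb[Z]/2\big)\le e^{-\Ebb[Z]/8}.
\end{equation}

\subsection{Properties of KL Divergence}

We use two facts from \cite{CT}. By the chain rule, the divergence $D_{\rm KL}(P,Q)$ between two laws of a finite sequence is the sum of the $P$-expected divergences between the laws of each term given the earlier ones. By Pinsker's inequality, every function $f$ with values in $[0,1]$ satisfies
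\begin{equation}\label{eq:pinsker}
\Ebb_Q[f]\le\Ebb_P[f]+\sqrt{D_{\rm KL}(P,Q)/2}.
\end{equation}

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

For $a\in\Anmc$, let $\nu(s,a)$ be the mean reward under $a$ given $S=s$. These actions do not affect the context, so $\mu_a=\sum_s\alpha_s\nu(s,a)$.

Say that $\Xv$ \emph{matches} $\DO(X_j=x)$ if $X_j=x$, and that every $\Xv$ matches $\DO(\varnothing)$. The agent keeps an initially empty list $\Lcal(s,a)$ for each $s\in\Scal$ and $a\in\Anmc$. It appends the reward of a round to every list $\Lcal(s,a)$ such that
\[
S=s,\qquad\text{the action played is $a$ or $\DO(\varnothing)$},\qquad\text{and $\Xv$ matches $a$}.
\]
The first lemma says that observed and forced entries can be pooled.

\begin{lemma}\label{lem:stack}
Fix an algorithm and a pair $(s,a)$. The experiment can be realized so that $\Lcal(s,a)$ is an initial segment of an i.i.d.\ Bernoulli sequence with mean $\nu(s,a)$.
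\end{lemma}

Alg.~\ref{alg} uses $B$ blocks of $n=\lfloor T/B\rfloor$ rounds and ignores any remaining rounds.

\begin{algorithm}[ht]
\DontPrintSemicolon
\tcp{Stage 1}
play $\DO(\varnothing)$ for $n$ rounds\;
\tcp{Stage 2}
\For{$s\in\Scal$}{
in each of $n$ rounds (\emph{block $s$}), play an $a\in\Anmc$ whose list $\Lcal(s,a)$ is currently shortest\;
}
let $\hat\alpha_s$ be the frequency of context $s$ in the $(K+1)n$ rounds so far\;
let $\hat\nu(s,a)$ be the average of $\Lcal(s,a)$, and let $\hat\mu_a=\sum_s\hat\alpha_s\hat\nu(s,a)$ for $a\in\Anmc$\;
\tcp{Stage 3 (manipulable context only)}
play each $\DO(S=s)$ for $n$ rounds, and let $\hat\mu_{\DO(S=s)}$ be its average reward\;
output an action $\hat A_T\in\mathcal A$ that maximizes $\hat\mu_a$\;
\caption{Filling the shortest list.}\label{alg}
\end{algorithm}

Write $\ell=\log(NT)$ and $\lambda_s=\alpha_sn/m_s$. The second lemma is the counting step: block $s$ is long enough to fill the few lists of context $s$ that Stage~1 leaves short.

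\begin{lemma}\label{lem:fill}
Let $T\ge2$ and fix $s$ with $\lambda_s\ge16\ell$. With probability at least $1-2/T$, all lists $\Lcal(s,a)$, $a\in\Anmc$, end with at least $\lfloor\lambda_s/4\rfloor$ entries.
\end{lemma}

\begin{proof}[Proof of Thm.~\ref{thm:upper}]
Let $\rho=\sqrt{KB\mbar\ell/T}$. Since $R_T\le1$, we may assume $\rho<1/11$. Then $T/B>121\log2>80$, so $n\ge\frac{80}{81}\,T/B$.

The algorithm forms at most $K(2N+3)\le5KN$ averages, namely the $\hat\nu(s,a)$, the $\hat\alpha_s$ and the $\hat\mu_{\DO(S=s)}$. Each is taken over an initial segment of an i.i.d.\ Bernoulli sequence, by Lem.~\ref{lem:stack} for the first kind and by construction for the others. Apply \eqref{eq:hoeffding} to each sequence and each length $k\le T$, and apply Lem.~\ref{lem:fill} to each $s$ with $\lambda_s\ge16\ell$. Outside an event of probability at most
\[
5KN\cdot T\cdot\frac{2}{(NT)^2}+\frac{2K}{T}\le\frac{12K}{T},
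\]
every average with $k\ge1$ terms is within $\sqrt{\ell/k}$ of the quantity it estimates, and every list with $\lambda_s\ge16\ell$ has at least $\lfloor\lambda_s/4\rfloor\ge\lambda_s/16$ entries. Suppose this is so. Then
\[
|\hat\nu(s,a)-\nu(s,a)|\le4\sqrt{\ell/\lambda_s}\qquad\text{for all $s\in\Scal$ and $a\in\Anmc$},
\]
because the right side exceeds $1$ when $\lambda_s<16\ell$. For $a\in\Anmc$, the Cauchy--Schwarz inequality and $\mbar\ge1$ give
\begin{align*}
|\hat\mu_a-\mu_a|
&\le\sum_s\alpha_s|\hat\nu(s,a)-\nu(s,a)|+\sum_s|\hat\alpha_s-\alpha_s|\\
&\le4\sum_s\sqrt{\frac{\alpha_sm_s\ell}{n}}+K\sqrt{\frac{\ell}{(K+1)n}}
\ \le\ 5\sqrt{\frac{K\mbar\ell}{n}}\ =:\ \delta.
\end{align*}
For $a=\DO(S=s)$ the error is at most $\sqrt{\ell/n}\le\delta$. Hence the output is within $2\delta$ of optimal. On the exceptional event the loss is at most $1$. Since $K/T\le\rho^2/(2\log2)$ and $\rho<1/11$, we conclude that
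\[
R_T\le2\delta+\frac{12K}{T}\le10\sqrt{\frac{81}{80}}\,\rho+9\rho^2\le11\rho.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

We hide a small bonus on one of several disjoint sets of arm values. Each round tests at most one of these sets, whatever action is played. This leads to the following lemma.

\begin{lemma}\label{lem:targets}
Let $E_1,\dots,E_M\subseteq\{0,1\}^N$ be disjoint, with $M\le4T$. Suppose that for each $i$ some action $a$ has $P(\Xv\in E_i\mid a)\ge w$, where $Mw\ge2$. Then for every algorithm some reward function gives
\[
R_T\ge w\sqrt{\frac{M}{512\,T}}.
\]
\end{lemma}

\begin{proof}[Proof of Thm.~\ref{thm:lower}]
If $m^*\le8$, apply Lem.~\ref{lem:targets} to the sets $\{x_1=0\}$ and $\{x_1=1\}$, with $M=2$ and $w=1$. This gives $R_T\ge1/(16\sqrt T)\ge\frac1{91}\sqrt{8/T}$.

Otherwise $m^*=\alpha_s^2m_s>8$ for some $s$. Let $M=\lceil m_s\rceil$, so that $8<M\le T$. Since $M-1<m_s$, the minimality in \eqref{eq:m} gives $|\mathcal I_{M-1}(\pv^{(s)})|\ge M$. After renaming the arms and their values, we may therefore assume that $p^{(s)}_j<1/(M-1)$ for all $j\in[M]$. The sets
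\[
E_i=\big\{\mathbf x:\ x_i=1,\ x_j=0\text{ for all }j\in[M]\setminus\{i\}\big\},\qquad i\in[M],
\]
are disjoint, and
\[
P\big(\Xv\in E_i\mid\DO(X_i=1)\big)\ge\alpha_s\Big(1-\frac1{M-1}\Big)^{M-1}\ge\frac{\alpha_s}{4}.
\]
With $w=\alpha_s/4$ we have $Mw\ge m^*/4>2$. Lem.~\ref{lem:targets} gives $R_T\ge\sqrt{m^*/(8192\,T)}$, and $8192<91^2$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The regret bounds for the HCB model follow from the two halves of the definition of $m$. At most $m$ arms are highly biased, so filling the shortest list succeeds. No smaller number has this property, so there are many disjoint targets on which to hide a bonus. The agent never needs to learn $m$.

The gaps between the two bounds of \cite{SRX} remain. They consist of a factor $\sqrt{\log(NT)}$, the weights $\alpha_s$ against $\alpha_s^2$, and the dependence on $K$.

\appendix

\section{Technical Analysis}\label{app:tech}

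\subsection{Proof of Lemma \ref{lem:stack}}

Condition on the past, on the current action, and on the event that the current reward is appended to $\Lcal(s,a)$. The arms are independent given $S=s$. So if $a=\DO(X_j=x)$, the other arms have the same law whether $X_j=x$ was forced or observed, and the reward is Bernoulli with mean $\nu(s,a)$. If $a=\DO(\varnothing)$, this holds by definition.

We may therefore draw an i.i.d.\ Bernoulli sequence with mean $\nu(s,a)$ in advance and generate each round as follows. Choose the action, and draw the indicator that the reward is appended to $\Lcal(s,a)$. If it is appended, use the next unused term of the sequence as the reward. Then draw the remaining variables from their conditional law. The unused terms are independent of everything generated so far, so the law of the experiment is unchanged.\qed

\subsection{Proof of Lemma \ref{lem:fill}}

Call $a\in\Anmc$ \emph{rare} if, under pure observation, $P(\Xv\text{ matches }a\mid S=s)<1/m_s$. A rare action has the form $\DO(X_j=x)$ with $j\in\mathcal I_{m_s}(\pv^{(s)})$, so by \eqref{eq:m} there are at most $2m_s$ of them.

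If $a$ is not rare, the length of $\Lcal(s,a)$ after Stage~1 is binomial with mean at least $\lambda_s$. The number of rounds of block $s$ in which $S=s$ is binomial with mean $\alpha_sn\ge\lambda_s$. By \eqref{eq:chernoff}, all these counts reach half their means, except with probability at most
\[
(2N+2)e^{-\lambda_s/8}\le\frac{2N+2}{(NT)^2}\le\frac2T.
\]
Suppose they do. Let $k=\lfloor\lambda_s/4\rfloor$, and follow the number of missing entries
\[
D=\sum_{a\in\Anmc}\big(k-|\Lcal(s,a)|\big)^+,
\]
which never increases. After Stage~1 only rare actions contribute, so $D\le2m_sk\le\alpha_sn/2$. While $D>0$, a shortest list has fewer than $k$ entries, so each round of block $s$ with $S=s$ lowers $D$ by at least one. There are at least $\alpha_sn/2$ such rounds. Hence $D=0$ at the end.\qed

\subsection{Proof of Lemma \ref{lem:targets}}

Let $\varepsilon=\sqrt{M/(32T)}$, so that $4\varepsilon^2\le1/2$. Put $r_0=\frac12$ and $r_i=\frac12+\varepsilon\mathbf 1_{E_i}$ for $i\in[M]$. Let $P_i$ be the joint law of the history and $\hat A_T$ under $r_i$, and let $\Ebb_i$ be its expectation. Define
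\[
w_i=\max_{a\in\mathcal A}P(\Xv\in E_i\mid a)\ge w,\qquad
g_i(a)=\frac{P(\Xv\in E_i\mid a)}{w_i}\in[0,1].
\]
These do not depend on the reward function. Under $r_i$ we have $\mu_a=\frac12+\varepsilon w_ig_i(a)$, so
\begin{equation}\label{eq:regret}
R_T=\varepsilon w_i\big(1-\Ebb_i[g_i(\hat A_T)]\big).
\end{equation}
Let $T_i$ be the number of rounds with $\Xv\in E_i$. The conditional laws defining $P_0$ and $P_i$ differ only for the rewards of these rounds. The chain rule therefore gives
\[
D_{\rm KL}(P_0,P_i)=-\tfrac12\log(1-4\varepsilon^2)\,\Ebb_0[T_i]\le4\varepsilon^2\,\Ebb_0[T_i].
\]
Since the sets are disjoint, $\sum_iT_i\le T$ and $\sum_ig_i(a)\le1/w$ for every $a$. By \eqref{eq:pinsker} and the Cauchy--Schwarz inequality,
\[
\frac1M\sum_{i=1}^M\Ebb_i[g_i(\hat A_T)]
\le\frac1M\sum_{i=1}^M\Big(\Ebb_0[g_i(\hat A_T)]+\varepsilon\sqrt{2\,\Ebb_0[T_i]}\Big)
\le\frac1{Mw}+\varepsilon\sqrt{\frac{2T}{M}}\le\frac34.
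\]
Thus $\Ebb_i[g_i(\hat A_T)]\le3/4$ for some $i$. For this $i$, Eq.~\eqref{eq:regret} gives $R_T\ge\varepsilon w/4=w\sqrt{M/(512\,T)}$.\qed

\end{document}
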